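# The number of parameters needed to generate all scaled approximate and minimum norm solutions of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $m\times n$ matrix of rank $n<m$, and let $1<p<\infty$. Each positive diagonal matrix $M$ determines a **scaled $\ell_p$-approximate solution** of $A\mathbf x=\mathbf b$, the minimizer of
$$\|M(A\mathbf x-\mathbf b)\|_p .$$
Miao and Ben-Israel proved that the set of these solutions does not depend on $p$. We ask how far the scalings can be restricted without losing solutions. A family of scalings is **log-linear with $k$ parameters** if the logarithms of its diagonals form an affine space of dimension $k$. Main results:

(a) A log-linear family generates all scaled solutions of all $m\times n$ systems of rank $n$ if and only if it is $n$-neighborly. The least number of parameters is $\min\{2n,m-1\}$, attained by $M=\operatorname{diag}(e^{q(i)})$ with $q$ a polynomial of degree at most $2n$.

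(b) For $n\ge2$, three explicit $3n\times n$ systems together require $2n$ parameters, even to generate dense sets of solutions. Each one alone requires at least $2n-2$. So does a Gaussian system, with probability tending to $1$ as $m\to\infty$ with $n$ fixed.

(c) For minimum norm approximate solutions, with rows and columns both scaled and both exponents in $(1,\infty)$, we find the least number of parameters serving all systems of a given size and rank $r$. It is $2n-1$ if $n/2<r<n$ and $m>2r$.

**Key words:** Linear equations. Scaled least squares solutions. Minimum $\ell_p$-norm solutions. Log-linear weights. Neighborly polytopes.

## 0 Notation

**0.1** We write $[m]=\{1,\dots,m\}$, and $\mathbf 1$ for a vector of ones. The real $m\times n$ matrices of rank $r$ form the set $\mathbb R^{m\times n}_r$. The rows of $A$ are $\mathbf a_i^T$, and $A_{I*}$ is the submatrix with rows in $I$.

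**0.2** The **scalings**, or positive diagonal $m\times m$ matrices, form the group $\mathcal D_m$. We write them as
$$M(\mathbf w):=\operatorname{diag}(e^{w_1},\dots,e^{w_m}),\qquad \mathbf w\in\mathbb R^m .$$
A **log-linear family** is a set $\{M(\mathbf w):\mathbf w\in E\}$, where $E$ is an affine subspace of $\mathbb R^m$. We identify the family with $E$ and call $\dim E$ its **number of parameters**. The linear subspace parallel to $E$ is $E_0$. An example is
$$\mathcal P_{k,m}:=\{(q(1),\dots,q(m)) : q \text{ a real polynomial},\ \deg q\le k,\ q(1)=0\},$$
which has $\min\{k,m-1\}$ parameters.

**0.3** A **relation** of $E$ is a vector $\boldsymbol\lambda$ orthogonal to $E_0$ and to $\mathbf 1$. Thus $\boldsymbol\lambda^T\mathbf w$ is constant on $E$. Its **positive support** is $\operatorname{supp}_+\boldsymbol\lambda:=\{i:\lambda_i>0\}$. The family is **$n$-neighborly** if every nonzero relation has more than $n$ positive entries.

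**0.4** For a nonempty proper subset $P$ of $[m]$ let
$$\operatorname{gap}_P(\mathbf w):=\min_{i\in P}w_i-\max_{i\notin P}w_i .$$
If $\boldsymbol\lambda\ne\mathbf 0$, $\boldsymbol\lambda^T\mathbf 1=0$ and $P=\operatorname{supp}_+\boldsymbol\lambda$, then
$$\boldsymbol\lambda^T\mathbf w\ \ge\ \tfrac12\|\boldsymbol\lambda\|_1\operatorname{gap}_P(\mathbf w). \tag{0.1}$$

**0.5** A norm is **monotone** if $\|\mathbf u\|\le\|\mathbf v\|$ whenever $|\mathbf u|\le|\mathbf v|$ componentwise. Its dual norm $\|\cdot\|_*$ is then monotone as well [1]. For $1<p<\infty$ we put $\phi_p(t):=|t|^{p-1}\operatorname{sgn}t$.

## 1 Introduction

Given $A\in\mathbb R^{m\times n}_n$ with $m>n$, $\mathbf b\in\mathbb R^m$ and $1<p<\infty$, the problem
$$\min_{\mathbf x}\ \|M(\mathbf w)(A\mathbf x-\mathbf b)\|_p \tag{1.1}$$
has a unique solution. In terms of the residual $\mathbf r=A\mathbf x-\mathbf b$ it is characterized by
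$$\sum_{i=1}^m e^{pw_i}\phi_p(r_i)\,\mathbf a_i=\mathbf 0. \tag{1.2}$$
Let $\mathcal X^{\{p\}}=\mathcal X^{\{p\}}(A,\mathbf b)$ be the set of these solutions as $\mathbf w$ ranges over $\mathbb R^m$.

The set $\mathcal X^{\{2\}}$ was described by Gilstein and Leamer [5] and by Hanke and Neumann [6]. It need not be convex, and it lies in the convex hull of the basic solutions [2]. Miao and Ben-Israel showed that other criteria give essentially the same set.

**Lemma 1.1** ([14, Theorems 2.1 and 2.4]) For $1<p<\infty$ we have $\mathcal X^{\{p\}}=\mathcal X^{\{2\}}$. The closure of this set contains every minimizer of $f(|A\mathbf x-\mathbf b|)$, for every continuous $f$ on $\mathbb R^m_+$ that is strictly increasing in each variable. □

This statement uses the whole group $\mathcal D_m$, which has $m-1$ effective parameters, to describe a set of dimension at most $n$. We ask how small a connected Lie subgroup, or a coset of one, can take its place. These are exactly the log-linear families. In regression they are the multiplicative variance models of Harvey [7].

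Fix $p$. Call a set of scalings **complete** for $(A,\mathbf b)$ if the corresponding solutions of (1.1) fill $\mathcal X^{\{p\}}$, and **almost complete** if they are dense in it. A dimension count suggests that $n$ parameters might suffice. For large $m$ the answer is twice that.

- In Section 2 we show that a log-linear family is complete for all systems if and only if it is $n$-neighborly. The least number of parameters is therefore $\min\{2n,m-1\}$. Such a family yields every point of $\mathcal X^{\{2\}}$ under every monotone norm, including $\ell_1$ and $\ell_\infty$.
- In Section 3 the family may depend on the data, and $n\ge2$. Three explicit systems already force $2n$ parameters. One of them alone, or a typical large Gaussian system, forces $2n-2$. For each of the explicit systems, no proper convex subcone of $\mathcal D_m$ is almost complete.
- In Sections 4 and 5 we find the exact number of parameters for minimum norm solutions, and for minimum norm approximate solutions with $A$ of deficient rank.

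For a family fitted to a single system with $n\ge3$, these results place the worst case between $2n-2$ and $2n$. We do not determine it exactly.

The closest earlier work we know concerns exponential families on a finite set. If the polytope of such a family is $j$-neighborly, the closure of the family contains all distributions with at most $j$ atoms; see Kahle [8]. Cyclic polytopes [4] provide examples with $2j$ parameters, a device used by Matúš and Ay [13]. Carathéodory's theorem reduces (1.2) to $n+1$ terms, so this route leads to $2n+2$ parameters, and only to limits of solutions. The fixed point argument in Lemma 2.2 removes both the two extra parameters and the passage to the limit. With unrestricted scalings, the statement on monotone norms can also be deduced from Lozanovskii's factorization theorem [10].

## 2 Full column-rank: one family for all systems

In this section $m>n\ge1$ and $1<p<\infty$. A *system* is a pair $A\in\mathbb R^{m\times n}_n$, $\mathbf b\in\mathbb R^m$. We first recall the standard description of neighborliness by faces.

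**Lemma 2.1** $E$ is $n$-neighborly if and only if, for every $P\subset[m]$ with $1\le|P|\le n$, there is $\mathbf h^P\in E_0+\mathbb R\mathbf 1$ with
$$h^P_i=0\quad(i\in P),\qquad h^P_i<0\quad(i\notin P). \tag{2.1}$$

**Proof.** The relations form the orthogonal complement of $E_0+\mathbb R\mathbf 1$. If (2.1) has no solution in that space, Motzkin's theorem of the alternative [11] gives a nonzero relation with $\lambda_i\le0$ for all $i\notin P$. Conversely, if a nonzero relation has positive support $P$, then (2.1) gives $\boldsymbol\lambda^T\mathbf h^P>0$, which is impossible. □

In particular $\mathcal P_{2n,m}$ is $n$-neighborly, since we may take
$$h^P_i=-\,i^{\,2(n-|P|)}\prod_{j\in P}(i-j)^2. \tag{2.2}$$

**Lemma 2.2** Let vectors $\mathbf h^P\in\mathbb R^m$, $1\le|P|\le n$, satisfy (2.1), and let $\mathcal H$ be their convex hull. Let $\mathbf x^*\in\mathcal X^{\{2\}}(A,\mathbf b)$, let $\mathbf w^0\in\mathbb R^m$, and let $\|\cdot\|$ be a monotone norm. Then for every sufficiently large $L$ there is $\mathbf h\in\mathcal H$ such that $\mathbf x^*$ minimizes
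$$\|M(\mathbf w^0+L\mathbf h)(A\mathbf x-\mathbf b)\| .$$

**Proof.** Let $\mathbf r=A\mathbf x^*-\mathbf b$ and $J=\{i:r_i\ne0\}$. We may assume $J\neq\emptyset$. Put
$$\mathbf g_i:=\mathbf a_i/r_i\quad(i\in J),\qquad V:=\operatorname{span}\{\mathbf g_i:i\in J\}.$$
By (1.2) with $p=2$, some combination of the $\mathbf g_i$ with all coefficients positive is zero. Hence
$$\max_{i\in J}\ \mathbf y^T\mathbf g_i>0\qquad\text{for all }\mathbf y\in V\setminus\{\mathbf 0\}. \tag{2.3}$$

*Step 1. An optimality condition.* For $\mathbf w\in\mathbb R^m$ put $\mathbf z=M(\mathbf w)\mathbf r$. Consider the vectors $\mathbf s$ with
$$\|\mathbf s\|_*\le1,\qquad \mathbf s^T\mathbf z=\|\mathbf z\|,\qquad s_i=0\quad(i\notin J).$$
Since the dual norm is monotone, such vectors exist. They satisfy $s_iz_i\ge0$, for otherwise changing the sign of $s_i$ would make $\mathbf s^T\mathbf z$ exceed $\|\mathbf z\|$.

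Let $U(\mathbf w)$ be the set of the corresponding probability vectors $\mathbf u=(s_iz_i/\|\mathbf z\|)$. The correspondence $U$ has closed graph and nonempty convex values. By equivalence of norms there is a constant $C$, independent of $\mathbf w$, such that
$$u_i\le C\exp\Big(w_i-\max_{j\in J}w_j\Big),\qquad \mathbf u\in U(\mathbf w). \tag{2.4}$$

Suppose $\sum_{i\in J}u_i\mathbf g_i=\mathbf 0$ for some $\mathbf u\in U(\mathbf w)$. Then $A^TM(\mathbf w)\mathbf s=\mathbf 0$, and for every $\mathbf x$,
$$\|M(\mathbf w)(A\mathbf x-\mathbf b)\|\ \ge\ \mathbf s^TM(\mathbf w)(A\mathbf x-\mathbf b)=\mathbf s^T\mathbf z=\|\mathbf z\| .$$
So $\mathbf x^*$ is a minimizer. It remains to find such $\mathbf w$ and $\mathbf u$. If $V=\{\mathbf 0\}$ any choice will do, so let $V\ne\{\mathbf 0\}$.

*Step 2. A continuous map from the unit sphere of $V$ to $\mathcal H$.* For each $K\subset J$ with $|K|=n+1$, fix a nontrivial dependence $\sum_{i\in K}\kappa_i\mathbf g_i=\mathbf 0$. Choose numbers $c_i>0$ with $\sum_{i\in K}\kappa_i/c_i\ne0$ for all these $K$. Then no $n+1$ of the numbers $c_i\mathbf y^T\mathbf g_i$ can have a common positive value.

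For a unit vector $\mathbf y\in V$ define
$$\xi_i(\mathbf y):=\max\{c_i\mathbf y^T\mathbf g_i,\,0\}\quad(i\in J),\qquad \xi_i(\mathbf y):=0\quad(i\notin J).$$
Let $\mu$ be the largest of these $m$ numbers and $\tau$ the $(n+1)$st largest. By (2.3) and the choice of the $c_i$, we have $\mu>\tau\ge0$. For $\tau<t<\mu$ the set $P(\mathbf y,t):=\{i:\xi_i(\mathbf y)>t\}$ has between $1$ and $n$ elements. We may therefore define
$$\mathbf h(\mathbf y):=\frac1{\mu-\tau}\int_\tau^\mu\mathbf h^{P(\mathbf y,t)}\,dt\ \in\ \mathcal H .$$
This map is continuous by dominated convergence, since $\mu$, $\tau$ and the $\xi_i$ are continuous in $\mathbf y$. By (2.1), $h_i(\mathbf y)=0$ if $\xi_i(\mathbf y)=\mu$, and $h_i(\mathbf y)<0$ otherwise. Thus $\mathbf h(\mathbf y)$ has a zero entry, and
$$h_i(\mathbf y)=0\quad\Longrightarrow\quad i\in J\ \text{ and }\ \mathbf y^T\mathbf g_i>0. \tag{2.5}$$

*Step 3. A boundary condition.* We claim that for all sufficiently large $L$,
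$$\mathbf y^T\sum_{i\in J}u_i\mathbf g_i>0\qquad\text{for all unit }\mathbf y\in V\text{ and all }\mathbf u\in U(\mathbf w^0+L\mathbf h(\mathbf y)). \tag{2.6}$$
Otherwise (2.6) fails along sequences $L_t\to\infty$, $\mathbf y^t\to\mathbf y$, $\mathbf u^t\to\mathbf u$. By (2.4) and (2.5),
$$u^t_i\le C'\exp(L_th_i(\mathbf y^t))$$
with $C'$ independent of $t$. So the probability vector $\mathbf u$ is carried by the indices with $h_i(\mathbf y)=0$. Then (2.5) gives $\mathbf y^T\sum u_i\mathbf g_i>0$, a contradiction.

*Step 4. A fixed point.* Fix $L$ satisfying (2.6). Since $\mathcal H$ is convex, $\mathbf h$ extends to a continuous map from the closed unit ball $B$ of $V$ into $\mathcal H$. On the compact convex set $B\times\operatorname{conv}\{\mathbf g_i\}$ consider the correspondence
$$(\mathbf y,\mathbf v)\ \longmapsto\ \Big(\arg\min_{\mathbf y'\in B}\mathbf v^T\mathbf y'\Big)\times\Big\{\sum_{i\in J}u_i\mathbf g_i:\ \mathbf u\in U(\mathbf w^0+L\mathbf h(\mathbf y))\Big\}.$$
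It has closed graph and nonempty convex values, so by Kakutani's theorem [9] it has a fixed point $(\mathbf y,\mathbf v)$. If $\mathbf v\ne\mathbf 0$, then $\mathbf y=-\mathbf v/\|\mathbf v\|_2$, contrary to (2.6). Hence $\mathbf v=\mathbf 0$, and Step 1 applies. □

The lower bounds come from points of the closure of $\mathcal X^{\{p\}}$ that can be approached only by making prescribed weights dominant.

Let $I\subset[m]$, $|I|=n$, with $A_{I*}$ nonsingular, and let $\mathbf r^I$ be the residual of the basic solution $A_{I*}^{-1}\mathbf b_I$. Index the columns of $AA_{I*}^{-1}$ by $I$. We call $I$ a **corner** of $(A,\mathbf b)$ if, for each $i\in I$, the numbers
$$r^I_k\,(AA_{I*}^{-1})_{ki},\qquad k\notin I, \tag{2.7}$$
are all positive or all negative.

**Lemma 2.3** Let $I$ be a corner of $(A,\mathbf b)$.

(a) For each nonempty $P\subset I$ there is $\bar{\mathbf x}$ in the closure of $\mathcal X^{\{p\}}$ with the following property. If the solutions of (1.1) for $\mathbf w^1,\mathbf w^2,\dots$ converge to $\bar{\mathbf x}$, then $\operatorname{gap}_P(\mathbf w^t)\to\infty$.

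(b) If $E$ is almost complete for $(A,\mathbf b)$, no nonzero relation of $E$ has its positive support in $I$.

**Proof.** (a) Take the residuals $y_i=r_i$, $i\in I$, as unknowns. By (2.7), after changing the signs of some equations and unknowns we have
$$r_i=y_i\quad(i\in I),\qquad r_k=\beta_k-\sum_{i\in I}\alpha_{ki}y_i\quad(k\notin I),$$
with all $\alpha_{ki}$ and $\beta_k$ positive. Condition (1.2) becomes
$$e^{pw_i}\phi_p(y_i)=\sum_{k\notin I}e^{pw_k}\alpha_{ki}\,\phi_p(r_k),\qquad i\in I. \tag{2.8}$$
Every point whose residuals are all positive lies in $\mathcal X^{\{p\}}$, since we can put $w_k=0$ for $k\notin I$ and solve (2.8) for the $w_i$.

Let $\bar{\mathbf x}$ have $y_i=0$ on $P$, and $y_i>0$ on $I\setminus P$ so small that $r_k>0$ for all $k\notin I$. It lies in the closure of $\mathcal X^{\{p\}}$. Near $\bar{\mathbf x}$, the right side of (2.8) lies between two fixed positive multiples of $S:=\sum_{k\notin I}e^{pw_k}$. Along the given sequence, therefore, $e^{pw_i}/S$ tends to infinity for $i\in P$ and is bounded for all other $i$.

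(b) Apply (a) with $P=\operatorname{supp}_+\boldsymbol\lambda$ and $\mathbf w^t\in E$. By (0.1), $\boldsymbol\lambda^T\mathbf w^t\to\infty$, although $\boldsymbol\lambda^T\mathbf w$ is constant on $E$. □

**Example 2.1** Let $I\subset[m]$, $|I|=n$. In the rows $I$ place the equations $x_1=0,\dots,x_n=0$. In every other row place $x_1+\dots+x_n=1$. All the numbers (2.7) equal $-1$, so $I$ is a corner.

**Theorem 2.1** For a log-linear family $E\subset\mathbb R^m$ the following are equivalent:

(a) $E$ is $n$-neighborly;

(b) $E$ is complete for every system;

(c) $E$ is almost complete for every system.

If they hold, then for every system and every monotone norm, each point of $\mathcal X^{\{2\}}$ minimizes $\|M(\mathbf w)(A\mathbf x-\mathbf b)\|$ for some $\mathbf w\in E$.

**Proof.** Assume (a), and apply Lemmas 2.1 and 2.2 with $\mathbf w^0\in E$. The resulting vector $\mathbf w^0+L\mathbf h$ lies in $E+\mathbb R\mathbf 1$. Adding a multiple of $\mathbf 1$ does not change the minimizers, so the last assertion follows. For the $\ell_p$-norm, together with Lemma 1.1, it gives (b). Clearly (b) implies (c). Finally, (c) implies (a) by Lemma 2.3(b) and Example 2.1. □

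**Corollary 2.1** The least number of parameters of a log-linear family that is complete, or almost complete, for every system is
$$\min\{2n,\ m-1\}.$$
It is attained by $\mathcal P_{2n,m}$. In particular, Lemma 1.1 remains true when only the scalings $\operatorname{diag}(e^{q(i)})$, $\deg q\le2n$, are allowed.

**Proof.** The family $\mathcal P_{2n,m}$ is $n$-neighborly by (2.2). Let $k=\min\{2n,m-1\}$. If $\dim E<k$, there is a nonzero relation supported on $[k+1]$. Since $k+1\le2n+1$, this relation or its negative has at most $n$ positive entries. □

**Remark 2.1** Using few parameters forces ill-conditioned scalings. Let $p=2$, and let $E$ be complete for every system, with $\dim E=k$. In Example 2.1, the point $\mathbf 1/(n+9)$ solves (1.1) if and only if
$$e^{2w_i}=9\sum_{j\notin I}e^{2w_j},\qquad i\in I .$$
An unrestricted scaling with condition number $3\sqrt{m-n}$ achieves this. For some $I$, however, every such scaling from $E$ has
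$$\log\operatorname{cond}M(\mathbf w)\ \ge\ \tfrac12\Big(\tbinom mn^{1/(k+1)}-1\Big).$$
To see this, choose such a $\mathbf w^I\in E$ for each $I$, and let $R$ be the largest of the logarithms of the condition numbers. Shift $\mathbf w^I$ by a multiple of $\mathbf 1$ so that it vanishes on $I$. Its other entries then lie in $[-R,-1]$. We obtain $\binom mn$ points, at mutual $\ell_\infty$-distances between $1$ and $R$, in an affine space of dimension at most $k+1$. Comparing volumes of balls gives $\binom mn\le(2R+1)^{k+1}$.

## 3 Full column-rank: families fitted to the data

In this section $n\ge2$ and $1<p<\infty$. The lower bound in Corollary 2.1 used $\binom mn$ systems. We show that three suffice, and that a single system gives nearly the same bound. The construction places nodes evenly on a circle and uses sums of indices, an idea familiar from the line arrangements of Füredi and Palásti [3].

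**Example 3.1** Let $m=3n$, $\theta_k=2\pi k/m$ for $k\in[m]$, and $\iota=\sqrt{-1}$. Let $W$ be the real span of $\cos\nu\theta$ and $\sin\nu\theta$, for the nonnegative $\nu$ among $\frac n2,\frac n2-1,\dots$. It has dimension $n+1$.

Each $f\in W$ is $e^{-\iota n\theta/2}$ times a polynomial of degree at most $n$ in $e^{\iota\theta}$. So a nonzero $f$ has at most $n$ zeros in $(0,2\pi]$, and we may identify $f$ with the vector $(f(\theta_k))\in\mathbb R^m$.

Let $c(f)$ be the coefficient of $e^{\iota n\theta/2}$ in $f$. For an integer $s$ put $\omega_s=(2s+1)\pi/m$ and
$$\ell_s(f):=\operatorname{Im}\big((2\iota)^ne^{\iota\omega_s/2}c(f)\big).$$
For any real $t_1,\dots,t_n$, the product below lies in $W$, and
$$\ell_s\Big(\prod_{j=1}^n\sin\frac{\theta-t_j}2\Big)=\sin\frac{\omega_s-\sum_jt_j}2 . \tag{3.1}$$
The system $\Sigma_s=(A,\mathbf b)$ is defined as follows: the columns of $A$ are a basis of $\ker\ell_s$, and $\mathbf b\in W$ satisfies $\ell_s(\mathbf b)=-1$. Its residuals are exactly the $f\in W$ with $\ell_s(f)=1$.

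**Lemma 3.1** If $|I|=n$ and $\sum_{i\in I}i\equiv s\pmod m$, then $I$ is a corner of $\Sigma_s$.

**Proof.** We have $\omega_s-\sum_{i\in I}\theta_i\equiv\pi/m\pmod{2\pi}$. The functions in $W$ vanishing at all $\theta_i$, $i\in I$, are the multiples of
$$f_I(\theta):=\prod_{i\in I}\sin\frac{\theta-\theta_i}2 .$$
By (3.1), $\ell_s(f_I)\ne0$. Hence $A_{I*}$ is nonsingular and $\mathbf r^I=f_I/\ell_s(f_I)$.

For $i\in I$, let $f_{I,i}$ be the same product with $\theta_i$ replaced by $\theta_i+\pi/m$. By (3.1) it lies in $\ker\ell_s$. It vanishes at $\theta_j$ for $j\in I\setminus\{i\}$, but not at $\theta_i$. So column $i$ of $AA_{I*}^{-1}$ is a nonzero multiple of $f_{I,i}$.

For $k\notin I$ write $k-i\equiv d\pmod m$ with $1\le d\le m-1$. Then
$$f_I(\theta_k)f_{I,i}(\theta_k)=\sin\frac{\pi d}m\ \sin\frac{\pi(d-\frac12)}m\prod_{j\in I\setminus\{i\}}\sin^2\frac{\theta_k-\theta_j}2\ >\ 0 .$$
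Thus the numbers (2.7) have a common strict sign. □

The next lemma adapts the classical van Kampen–Flores argument for joins of triples. It uses the Borsuk–Ulam theorem: a continuous odd map $S^d\to\mathbb R^k$ with $k\le d$ has a zero. See [12] for both. A **transversal** of disjoint sets consists of one element from each.

**Lemma 3.2** Let $T_1,\dots,T_j$ be disjoint triples in $[m]$. If no nonzero relation of $E$ has its positive support inside a transversal of these triples, then $\dim E\ge2j$.

**Proof.** Let $T=\bigcup T_l$. Let $Y$ be the $2j$-dimensional space of vectors supported on $T$ whose entries sum to zero on each triple. For $\mathbf y\in Y$, form $\mathbf y'$ by subtracting from each triple its median. Then $\mathbf y'$ has at most one positive entry in each triple.

Let $t(\mathbf y)$ be the mean of $\mathbf y'$ over $T$, and put
$$\boldsymbol\lambda(\mathbf y):=\mathbf y'-t(\mathbf y)\mathbf 1_T ,$$
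where $\mathbf 1_T$ is the indicator vector of $T$. The maps $t$ and $\boldsymbol\lambda$ are continuous and odd, and the entries of $\boldsymbol\lambda(\mathbf y)$ sum to zero. If $\mathbf y\ne\mathbf 0$, then $\mathbf y$ is nonconstant on some triple, so $\boldsymbol\lambda(\mathbf y)\ne\mathbf 0$.

Suppose $\dim E\le2j-1$. By the Borsuk–Ulam theorem, the projection of $\boldsymbol\lambda(\mathbf y)$ on $E_0$ vanishes for some unit vector $\mathbf y\in Y$. Replacing $\mathbf y$ by $-\mathbf y$ if necessary, we have $t(\mathbf y)\ge0$. Then $\boldsymbol\lambda(\mathbf y)$ is a nonzero relation whose positive support lies in that of $\mathbf y'$, a contradiction. □

**Theorem 3.1** Let $s_0=n(n+1)/2$, and consider the $3n\times n$ systems $\Sigma_{s_0}$, $\Sigma_{s_0+n}$, $\Sigma_{s_0+2n}$.

(a) A log-linear family that is almost complete for all three has at least $2n$ parameters.

(b) A log-linear family that is almost complete for any one of them has at least $2n-2$ parameters.

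(c) A convex cone $\mathcal K\subset\mathcal D_{3n}$ that is almost complete for any one of them equals $\mathcal D_{3n}$.

**Proof.** Let $T_l=\{l,\,l+n,\,l+2n\}$ for $l\in[n]$. The sum of a transversal is congruent to $s_0$, $s_0+n$ or $s_0+2n$ modulo $3n$. Varying the choice in a single triple produces all three residues.

(a) By Lemma 3.1, every transversal is a corner of one of the systems. Apply Lemma 2.3(b), and Lemma 3.2 with $j=n$.

(b) Every transversal of $T_1,\dots,T_{n-1}$ extends to a corner of the given system. Apply the same lemmas with $j=n-1$.

(c) Since $n\ge2$, every index $i$ lies in a corner of the given system. By Lemma 2.3(a) with $P=\{i\}$, the closure of $\mathcal K$ contains the diagonal matrix whose only nonzero entry is a $1$ in position $i$. The closure therefore consists of all nonnegative diagonal matrices. A convex set has the same interior as its closure, so $\mathcal K=\mathcal D_{3n}$. □

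The bound in (b) also holds for typical data.

**Theorem 3.2** Fix $n\ge2$, and let the entries of $A\in\mathbb R^{m\times n}$ and $\mathbf b$ be independent standard normal variables. With probability tending to $1$ as $m\to\infty$, every log-linear family that is almost complete for $(A,\mathbf b)$ has at least $2n-2$ parameters.

**Proof.** It suffices to find $2n-1$ indices such that any $n-1$ of them lie in a corner. Indeed, if $\dim E\le2n-3$, there is a nonzero relation supported on these indices. It or its negative has at most $n-1$ positive entries, and Lemma 2.3(b) applies.

*Step 1. A criterion for corners.* Write $\mathbf v_k=(\mathbf a_k,b_k)\in\mathbb R^{n+1}$ and $\mathbf e=(\mathbf 0,1)$. Almost surely any $n$ rows of $A$ are independent. For a set $S$ of $n-1$ indices, let $\mathbf u_S$ be a unit vector with last entry zero, orthogonal to the $\mathbf v_i$, $i\in S$. Expand each $\mathbf v\in\mathbb R^{n+1}$ as
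$$\mathbf v=\eta(\mathbf v)\mathbf u_S+\gamma_0(\mathbf v)\mathbf e+\sum_{i\in S}\gamma_i(\mathbf v)\mathbf v_i .$$
With $i$ ranging over $S\cup\{0\}$, define
$$G_S:=\{\mathbf v:\ 0<m|\eta(\mathbf v)|<\min_i|\gamma_i(\mathbf v)|\},\qquad N_S:=\{\mathbf v:\ m|\eta(\mathbf v)|\le\max_i|\gamma_i(\mathbf v)|\}.$$
Say that $S$ *succeeds* if exactly one $\mathbf v_l$ with $l\notin S$ lies in $N_S$, and this $\mathbf v_l$ lies in $G_S$.

In that case $I=S\cup\{l\}$ is a corner. To see this, let $k\notin I$ and $\rho_k=\eta(\mathbf v_k)/\eta(\mathbf v_l)$. Then
$$\mathbf v_k=\rho_k\mathbf v_l+\big(\gamma_0(\mathbf v_k)-\rho_k\gamma_0(\mathbf v_l)\big)\mathbf e+\sum_{i\in S}\big(\gamma_i(\mathbf v_k)-\rho_k\gamma_i(\mathbf v_l)\big)\mathbf v_i .$$
The coefficient of $\mathbf e$ is $-r^I_k$, and the other coefficients form row $k$ of $AA_{I*}^{-1}$. Since
$$|\rho_k\gamma_i(\mathbf v_l)|>m|\eta(\mathbf v_k)|>|\gamma_i(\mathbf v_k)|,$$
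the sign of each coefficient is $\operatorname{sgn}\rho_k$ times a sign independent of $k$. Hence the signs in (2.7) do not depend on $k$.

*Step 2. The probability of success.* Fix $L$ disjoint blocks of $2n-1$ indices, and condition on their rows. Let $S$ range over the $(n-1)$-subsets of the blocks. For large $m$, no conditioned row outside $S$ lies in $N_S$.

For a standard normal $\mathbf v$, the coordinate $\eta(\mathbf v)=\mathbf u_S^T\mathbf v$ is standard normal and independent of the $\gamma_i(\mathbf v)$. Therefore
$$m\Pr(G_S)\to g_S:=\sqrt{2/\pi}\ \mathbb E\min_i|\gamma_i|>0,\qquad m\Pr(N_S)\to\nu_S:=\sqrt{2/\pi}\ \mathbb E\max_i|\gamma_i|<\infty .$$
For $S\ne S'$ the vectors $\mathbf u_S$ and $\mathbf u_{S'}$ are not parallel. On the unit sphere, $N_S\cap N_{S'}$ thus lies in two transversal bands of width $O(1/m)$, and its probability is $O(m^{-2})$.

By the Poisson limit theorem for multinomial counts, the numbers of the remaining rows that fall in the sets $G_S$ and $N_S\setminus G_S$ converge jointly to independent Poisson variables. So the events "$S$ succeeds" are asymptotically independent, with limiting probabilities $g_Se^{-\nu_S}$.

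Let $\pi_j$ be the product of these limits over the subsets $S$ of block $j$. The conditional probability that every block has a failing subset tends to $\prod_{j\le L}(1-\pi_j)$. Each $\pi_j$ is positive and depends only on the rows of block $j$, so the $\pi_j$ are independent and identically distributed. By bounded convergence, the unconditional probability tends to $(1-\mathbb E\pi_1)^L$. Since $L$ is arbitrary, the theorem follows. □

For $n=2$ the bound of Theorem 3.2 is exact, by the next result.

**Theorem 3.3** Let $A\in\mathbb R^{m\times2}$, $m\ge3$, have pairwise independent rows, with $\mathbf a_i$ parallel to $(\cos\psi_i,\sin\psi_i)$, $0\le\psi_i<\pi$. Then the two-parameter family
$$w_i=\alpha\cos2\psi_i+\beta\sin2\psi_i$$
is complete for $(A,\mathbf b)$, for every $\mathbf b$.

**Proof.** Let $\mathbf x\in\mathcal X^{\{p\}}$ have residual $\mathbf r\ne\mathbf 0$. Discard the rows with $r_i=0$, and number the others so that $\psi_1<\dots<\psi_l$. Then $\mathbf g_i:=\phi_p(r_i)\mathbf a_i$ is a positive multiple of $\sigma_i(\cos\psi_i,\sin\psi_i)$, where $\sigma_i=\pm1$. By (1.2), a positive combination of the $\mathbf g_i$ vanishes, so $l\ge3$.

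Put $\psi_{l+1}=\psi_1+\pi$, $\sigma_{l+1}=-\sigma_1$ and $\mathbf g_{l+1}=\mathbf g_1$. The number $\nu$ of sign changes in $\sigma_1,\dots,\sigma_{l+1}$ is odd. If $\nu=1$, the $\mathbf g_i$ would lie in an open half-plane. Hence $\nu\ge3$.

The closed polygon $\mathbf g_1,\dots,\mathbf g_{l+1}$ avoids the origin. Along its $i$th edge the argument changes by $\psi_{i+1}-\psi_i$ if $\sigma_{i+1}=\sigma_i$, and by $\psi_{i+1}-\psi_i-\pi$ otherwise. Its winding number is therefore $(1-\nu)/2\neq0$.

Now let
$$\mathbf G(\alpha,\beta):=\sum_{i\le l}e^{pw_i}\mathbf g_i\Big/\sum_{i\le l}e^{pw_i}.$$
On the circle $(\alpha,\beta)=R(\cos2\psi,\sin2\psi)$ we have $w_j=R\cos2(\psi-\psi_j)$. For $\psi_i\le\psi\le\psi_{i+1}$, this can be largest only at $j=i$ or $j=i+1$ (cyclically). As $R\to\infty$, the value of $\mathbf G$ on this arc therefore approaches the $i$th edge uniformly, and its value at $\psi_i$ tends to $\mathbf g_i$.

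For large $R$, the image of the circle thus has nonzero winding number. So $\mathbf G$ has a zero inside the circle, and this is (1.2). □

## 4 Full row-rank

In this section $A\in\mathbb R^{m\times n}_m$ with $1\le m<n$, and $1<p<\infty$. The **scaled minimum $\ell_p$-norm solutions** are the solutions of
$$\min_{\mathbf x}\ \{\|N\mathbf x\|_p:\ A\mathbf x=\mathbf b\},\qquad N\in\mathcal D_n . \tag{4.1}$$
Our $N$ is the matrix $N^{-1}$ of [14]. Complete and almost complete families are defined as before, with (4.1) in place of (1.1).

**Theorem 4.1** A log-linear family $E\subset\mathbb R^n$ is complete, or almost complete, for all such systems if and only if it is $(n-m)$-neighborly. The least number of parameters is
$$\min\{2(n-m),\ n-1\}.$$

**Proof.** Write the solutions of $A\mathbf x=\mathbf b$ as
$$\mathbf x=B\mathbf y-\mathbf c,\qquad B\in\mathbb R^{n\times(n-m)}_{n-m}. \tag{4.2}$$
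Then (4.1) is problem (1.1) for $(B,\mathbf c)$, and $\mathbf y\mapsto\mathbf x$ is an affine bijection onto the solution set. Every pair $(B,\mathbf c)$ of this size and rank arises in this way. Apply Theorem 2.1 and Corollary 2.1. □

## 5 Deficient rank

In this section $A\in\mathbb R^{m\times n}_r$ with $0<r<\min\{m,n\}$, and $1<p_1,p_2<\infty$. For $M\in\mathcal D_m$ and $N\in\mathcal D_n$, let $\mathbf x(M,N)$ be the solution of
$$\min\ \big\{\|N\mathbf x\|_{p_2}:\ \mathbf x\in\arg\min_{\mathbf x'}\|M(A\mathbf x'-\mathbf b)\|_{p_1}\big\}. \tag{5.1}$$
Let $\mathcal X$ be the set of all these solutions.

As in [14], a full-rank factorization $A=CR$ splits the problem into two stages. We have $\mathbf x=\mathbf x(M,N)$ if and only if $\mathbf y=R\mathbf x$ solves (1.1) for $(C,\mathbf b)$ with scaling $M$ and exponent $p_1$, and $\mathbf x$ solves (4.1) for $(R,\mathbf y)$ with scaling $N$ and exponent $p_2$.

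A log-linear family is now an affine subspace $E\subset\mathbb R^m\times\mathbb R^n$, with $(M,N)=(M(\mathbf w),M(\mathbf w'))$ for $(\mathbf w,\mathbf w')\in E$. Completeness refers to $\mathcal X$. Put
$$s:=n-r,\qquad k_1:=\min\{2r,\,m-1\},\qquad k_2:=\min\{2s,\,n-1\}.$$
Treating the stages separately takes $k_1+k_2$ parameters. The next theorem shows that they can usually share one parameter, and never two.

**Theorem 5.1** The least number of parameters of a log-linear family that is complete, or almost complete, for all $A\in\mathbb R^{m\times n}_r$ and all $\mathbf b$ is
$$\begin{cases}k_1+k_2-1,&\text{if } r\ge2\text{ and }m\ge r+2,\\[2pt] k_1+k_2,&\text{otherwise.}\end{cases}$$
In particular, it is $2n-1$ if $n/2<r<n$ and $m>2r$.

**Proof.** *Upper bound.* By Corollary 2.1 and Theorem 4.1, the family $\mathcal P_{2r,m}\times\mathcal P_{2s,n}$ is complete. It has $k_1+k_2$ parameters.

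Suppose now that $r\ge2$ and $m\ge r+2$. We need a linear functional $\ell_1$ on $\mathcal P_{2r,m}+\mathbb R\mathbf 1$, and vectors $\mathbf h^P$ in this space satisfying (2.1) for $1\le|P|\le r$, such that
$$\ell_1(\mathbf 1)=0,\qquad \ell_1(\mathbf h^P)=1\quad\text{for all }P. \tag{5.2}$$

- If $m\ge2r+1$, the values at $1,\dots,m$ determine a polynomial of degree at most $2r$. Let $\ell_1$ be minus its coefficient of degree $2r$, and use (2.2) with $r$ in place of $n$.
- If $m\le2r$, the space is $\mathbb R^m$. Let $\ell_1(\mathbf w)=(m-1)w_m-\sum_{i<m}w_i$. Each $P$ omits some index $j<m$, because $r\le m-2$. Take any vector satisfying (2.1), decrease its $j$th entry until $\ell_1$ is positive, and normalize.

Since $n\ge s+2$, the same construction gives a functional $\ell_2$ for the second stage. The family
$$E:=\{(\mathbf w,\mathbf w')\in\mathcal P_{2r,m}\times\mathcal P_{2s,n}:\ \ell_1(\mathbf w)=\ell_2(\mathbf w')\}$$
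has $k_1+k_2-1$ parameters.

Let $\mathbf x\in\mathcal X$. By Lemma 1.1, we may apply Lemma 2.2 with $\mathbf w^0=\mathbf 0$ to $R\mathbf x$ in the first stage, and through (4.2) to $\mathbf x$ in the second. The lemma allows every sufficiently large $L$, so we use the same $L$ both times. By (5.2), the resulting vectors satisfy $\ell_1(\mathbf w)=L=\ell_2(\mathbf w')$. After subtracting multiples of $\mathbf 1$, the pair lies in $E$.

*Lower bound.* Let $E$ be almost complete for all systems. Let $\Lambda$ be the space of pairs $(\boldsymbol\lambda,\boldsymbol\mu)$ orthogonal to $E_0$ with $\boldsymbol\lambda^T\mathbf 1=\boldsymbol\mu^T\mathbf 1=0$. We claim that every nonzero pair in $\Lambda$ satisfies
$$|\operatorname{supp}_+\boldsymbol\lambda|>r\quad\text{or}\quad|\operatorname{supp}_+\boldsymbol\mu|>s. \tag{5.3}$$

Suppose a nonzero pair violates (5.3), and call its positive supports $P$ and $Q$. Choose $J\subset[n]$ with $Q\subset J$ and $|J|=s$. Define $R\in\mathbb R^{r\times n}_r$, with rows indexed by the complement of $J$, by
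$$(R\mathbf x)_k=x_k+\sum_{j\in J}x_j,\qquad k\notin J .$$
For every right-hand side, the optimality condition of the second stage is
$$e^{p_2w'_j}\phi_{p_2}(x_j)=\sum_{k\notin J}e^{p_2w'_k}\phi_{p_2}(x_k),\qquad j\in J. \tag{5.4}$$
Let $\bar{\mathbf x}$ be $0$ on $Q$ and $1$ elsewhere.

For the first stage take an $m\times r$ system $(C,\mathbf b)$ from Example 2.1, with a corner containing $P$. Let $\bar{\mathbf y}$ be the point given by Lemma 2.3(a), or any scaled solution if $P=\emptyset$. Replacing $\mathbf b$ by $\mathbf b+C(R\bar{\mathbf x}-\bar{\mathbf y})$ translates all scaled solutions, so we may assume $\bar{\mathbf y}=R\bar{\mathbf x}$. Put $A=CR$.

We check that $\bar{\mathbf x}$ lies in the closure of $\mathcal X$. Add a small $\delta>0$ to its entries in $J$, and subtract $s\delta$ from the others. This gives a positive vector with the same image $\bar{\mathbf y}$ under $R$. An arbitrarily small further change of the entries outside $J$ moves the image into $\mathcal X^{\{p_1\}}(C,\mathbf b)$. The resulting vector lies in $\mathcal X$, since every positive vector satisfies (5.4) for some $\mathbf w'$.

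There is thus a sequence of pairs $(\mathbf w,\mathbf w')\in E$ whose solutions converge to $\bar{\mathbf x}$. Along it, $\operatorname{gap}_P(\mathbf w)\to\infty$ if $P\ne\emptyset$, by Lemma 2.3(a). Likewise $\operatorname{gap}_Q(\mathbf w')\to\infty$ if $Q\ne\emptyset$, by (5.4). A vector with zero sum and empty positive support is zero, so (0.1) gives
$$\boldsymbol\lambda^T\mathbf w+\boldsymbol\mu^T\mathbf w'\to\infty .$$
But this quantity is constant on $E$. This proves (5.3).

Let $\Lambda'$ consist of the pairs in $\Lambda$ with $\boldsymbol\lambda$ supported on $[k_1+1]$ and $\boldsymbol\mu$ supported on $[k_2+1]$. Then
$$\dim\Lambda'\ \ge\ k_1+k_2-\dim E .$$
The two conditions in (5.3) define open sets $U_1$ and $U_2$ covering the unit sphere of $\Lambda'$. Neither contains an antipodal pair, since $k_1+1\le2r+1$ and $k_2+1\le2s+1$. They are disjoint, because the antipode of a common point would lie in neither. If $\dim\Lambda'\ge2$, the sphere is connected and would equal one of the two sets, which is impossible. Hence $\dim E\ge k_1+k_2-1$.

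Finally, if $m=r+1$ then $U_1$ is empty, because the entries of $\boldsymbol\lambda$ sum to zero. If $r=1$, then $n=s+1$ and $U_2$ is empty. In either case $\Lambda'=\{\mathbf 0\}$, and $\dim E\ge k_1+k_2$. □
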